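\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\GS}{\mathcal{GS}_{\Phi}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\title{Generalized Sobolev Transport via Chord Slopes:\\
A Short Proof of the Univariate Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the generalized Sobolev transport (GST) between probability measures on a graph. \citet{le2024} show that this supremum over critic functions equals an infimum over one positive scalar. Their proof passes to the Orlicz norm and quotes the Amemiya formula, which contains the difficulty. In this work, we give a short proof that quotes nothing from the theory of Orlicz spaces or from convex duality. The slope of an $N$-function over the interval $[t,qt]$ is continuous in $t$, and it reverses Young's inequality up to the factor $q$. One use of the intermediate value theorem then gives the formula, for smooth and nonsmooth $N$-functions alike. Moreover, the same argument computes GST for every Borel reference measure, including those for which the original statement needs a correction.
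\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

Optimal transport (OT) compares probability measures through the geometry of the space that carries them. It is expensive in general, but structure in that space can make it cheap. On a tree, the $1$-order Wasserstein distance is an explicit integral \citep{evans2012}. \citet{le2022} obtain a similar closed form for Sobolev transport, in which the derivative of the critic function is bounded in an $L^p$ norm. \citet{le2024} replace that norm by a Luxemburg norm and call the result generalized Sobolev transport (GST). Their main result, Theorem~3.3 of that paper, reduces GST to a minimization in one real variable. \citet{le2025a,le2025b} give formulas of the same kind for unbalanced measures and for a regularized integral probability metric.

The proof of \citet{le2024} uses Fubini's theorem and then two results from \citet{rao1991}. The first (Proposition~10, p.~81) identifies GST with the Orlicz norm of an explicit function $h$. The second (Theorem~13, p.~69) is the Amemiya formula for that norm. Young's inequality gives one half of the formula at once, so the real work lies in the other half.

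There are two standard routes to that half. The classical one \citep{kr1961,rao1991,chen1996} tests against $\Phi'(k|h|)$, where $\Phi$ is the given $N$-function, and tunes $k$ until the constraint is tight. If $\Phi'$ jumps, such a $k$ need not exist. A second stage is then required: one approximates $\Phi$ by smooth $N$-functions and compares the resulting norms, or one analyzes the one-sided derivatives at the jump. \citet{hudzik2000} extend the formula to all Orlicz functions. The other route is convex duality. It obtains a Lagrange multiplier by separation, and then computes the conjugate of an integral functional \citep{rockafellar1974}; see \citet{ruf2022} for a very general setting.

In this work, we test against a \emph{chord slope} of $\Phi$, and we tune the \emph{value} of the critic instead of its constraint. Chord slopes never jump, so the required $k$ always exists. The hard half of the theorem then comes from integrating one pointwise inequality, in the single line \eqref{eq:key}. We need no derivative or subgradient of $\Phi$, no auxiliary $N$-function, no separation argument, and no optimizer for either problem.

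Several ingredients are borrowed. The Fubini step is that of \citet{le2022,le2024}. The easy half, and the idea of a one-parameter family of test functions, are classical \citep{kr1961}. Difference quotients are a familiar device for smoothing Orlicz functions \citep[cf.][Chapter~1]{chen1996}, and our pointwise inequality is an instance of the fact that a chord slope is an approximate subgradient in the sense of \citet{br1965}. What we contribute is their direct combination, which we have not seen elsewhere.

\paragraph{Contribution.} This paper does two things.
\begin{itemize}
\item It proves the univariate formula for every $N$-function and every pair of probability measures, using only basic integration theory and the intermediate value theorem.
\item It determines GST for every nonnegative Borel reference measure. The original statement puts no restriction on this measure, but it can fail when the measure has point masses or is not semifinite. We prove it in all other cases, and give the correct value in these two.
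\end{itemize}

\paragraph{Organization.} Notation is fixed in \S\ref{sec:prelim}. The formula and the chord inequality are stated in \S\ref{sec:GST}, arbitrary reference measures are treated in \S\ref{sec:general}, and \S\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:discussion} some further comments.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}

In this section, we recall the setting of \citet{le2024} and note a few immediate consequences of the definitions.

\subsection{Graph and measures on graph}\label{subsec:graph}

\paragraph{Graph.} Let $\G$ be a finite connected graph with nodes $V\subset\R^n$ and edges $E$. The edges are segments $\langle u,v\rangle$ that meet only at nodes and have lengths $w_e>0$. We identify $\G$ with the union of its edges. A root $z_0\in V$ is fixed, and each $x\in\G$ is assumed to be joined to it by exactly one shortest path $[z_0,x]$. Put
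\[
\Lambda(y):=\{x\in\G: y\in[z_0,x]\},\qquad
\gamma_e:=\{x\in\G: e\subset[z_0,x]\}.
\]
An interior point of an edge is reached through one of the two endpoints. The two routes never tie, so by continuity the same one is shorter along the whole edge. Hence each edge can be written $\langle u,v\rangle$ with
\begin{equation}\label{eq:edge}
[z_0,x]=[z_0,u]\cup\langle u,x\rangle\qquad\text{for all }x\in\langle u,v\rangle .
\end{equation}
In particular, the set $\{(x,y):y\in[z_0,x]\}$ is closed, and the finitely many paths $[z_0,v]$, $v\in V$, cover $\G$.

\paragraph{Measures.} Throughout, $\mu$ and $\nu$ are Borel probability measures on $\G$,\footnote{Any common finite mass works with the same proofs. If the masses differ, constant critics make GST infinite.} and
\[
h(y):=\mu(\Lambda(y))-\nu(\Lambda(y)).
\]
This is a bounded Borel function with $h(z_0)=0$. The \emph{reference measure} $\omega$ is a nonnegative Borel measure on $\G$. A \emph{point mass} is a point $y$ with $\omega(\{y\})>0$. We call $\omega$ \emph{semifinite} if the measure of each Borel set is the supremum of the measures of its Borel subsets of finite measure. Finite and $\sigma$-finite measures are semifinite.

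\paragraph{Primitives.} The \emph{primitive} of $g\in L^1(\omega)$ is $f(x):=\int_{[z_0,x]}g\dd\omega$. By \eqref{eq:edge}, we have $|f(x)-f(x')|\le\int_{\langle x,x'\rangle}|g|\dd\omega$ for $x,x'$ on a common edge. So if $g$ vanishes at all point masses, then $f$ is continuous and $f(z_0)=0$.

\subsection{$N$-functions and the Luxemburg norm}

An \emph{$N$-function} is a convex, strictly increasing $\Phi:[0,\infty)\to[0,\infty)$ for which $\Phi(t)/t$ tends to $0$ as $t\to0$ and to $\infty$ as $t\to\infty$. Its \emph{complementary function} is $\Psi(b):=\sup_{a\ge0}\,[ab-\Phi(a)]$. Thus $\Phi(0)=\Psi(0)=0$, and Young's inequality $ab\le\Phi(a)+\Psi(b)$ holds by definition.

The space $L_\Psi(\G,\omega)$ consists of the Borel functions $g$ with finite Luxemburg norm
$\|g\|_{L_\Psi}:=\inf\{t>0:\int_\G\Psi(|g|/t)\dd\omega\le1\}$.
As a supremum of nondecreasing continuous functions, $\Psi$ is nondecreasing and left-continuous. Monotone convergence as $t\downarrow1$ therefore gives
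\begin{equation}\label{eq:ball}
\|g\|_{L_\Psi}\le1\quad\Longleftrightarrow\quad\int_\G\Psi(|g|)\dd\omega\le1 .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Generalized Sobolev Transport via Chord Slopes}\label{sec:GST}

In this section, we state the univariate formula and the inequality from which it follows.

\begin{definition}[Graph-based Orlicz-Sobolev space; \citealp{le2024}]\label{def:space}
The space $W\!L_\Psi(\G,\omega)$ consists of the continuous $f:\G\to\R$ for which some $f'\in L_\Psi(\G,\omega)$ satisfies
\begin{equation}\label{eq:ftc}
f(x)-f(z_0)=\int_{[z_0,x]}f'\dd\omega\qquad\text{for all }x\in\G .
\end{equation}
\end{definition}

The integrals in \eqref{eq:ftc} are required to exist. Since finitely many of the paths cover $\G$, we have $f'\in L^1(\omega)$.

\begin{definition}[GST; \citealp{le2024}]\label{def:GST}
Call a critic $f\in W\!L_\Psi(\G,\omega)$ \emph{admissible} if $\|f'\|_{L_\Psi}\le1$. Then
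\[
\GS(\mu,\nu):=\sup_{f\ \mathrm{admissible}}\Big|\int_\G f\dd\mu-\int_\G f\dd\nu\Big| .
\]
\end{definition}

\paragraph{Computation.} The next statement is Theorem~3.3 of \citet{le2024}. The two conditions on $\omega$ are not written there, but neither can be omitted (Remark~\ref{rm:counter}).

\begin{theorem}[Univariate formula for GST]\label{thm:main}
Let $\Phi$ be any $N$-function, and let $\omega$ be semifinite with no point masses. Then, as an identity in $[0,\infty]$,
\begin{equation}\label{eq:main}
\GS(\mu,\nu)=\inf_{k>0}\frac1k\Big(1+\int_\G\Phi(k|h|)\dd\omega\Big).
\end{equation}
\end{theorem}
See Appendix~\S\ref{app:main} for the proof. It rests on the following reverse form of Young's inequality.

\begin{lemma}[Chord inequality]\label{lem:chord}
Fix $q>1$. Let $\sigma(0):=0$ and $\sigma(t):=\dfrac{\Phi(qt)-\Phi(t)}{qt-t}$ for $t>0$. Then $\sigma$ is nonnegative and continuous on $[0,\infty)$, it tends to $\infty$ as $t\to\infty$, and
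\begin{equation}\label{eq:chord}
\Psi(\sigma(t))+\Phi(t)\le q\,t\,\sigma(t)\qquad\text{for all }t\ge0 .
\end{equation}
\end{lemma}
See Appendix~\S\ref{app:chord} for the proof.

The form of \eqref{eq:main} used in computations follows directly.

\begin{corollary}[Discrete case; \citealp{le2024}]\label{cor:discrete}
Suppose that $\omega$ has no point masses, that $\omega(e)=w_e$ for every edge $e$, and that $\mu,\nu$ are supported on $V$. Then
\[
\GS(\mu,\nu)=\inf_{k>0}\frac1k\Big(1+\sum_{e\in E}w_e\,\Phi\big(k|\mu(\gamma_e)-\nu(\gamma_e)|\big)\Big).
\]
\end{corollary}
See Appendix~\S\ref{app:discrete} for the proof.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{GST with an Arbitrary Reference Measure}\label{sec:general}

In this section, we treat the measures $\omega$ that Theorem~\ref{thm:main} leaves out. The original proof takes for granted that every $g\in L_\Psi(\G,\omega)$ has a continuous primitive. This is true when $\omega$ is finite with no point masses, but not in general, and the formula itself can fail.

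\begin{remark}[Both conditions are needed]\label{rm:counter}
Take $\G=[0,1]$, $z_0=0$, $\mu=\delta_1$, $\nu=\delta_0$ and $\Phi(t)=t^2/4$, so that $h=1$ on $(0,1]$.

If $\omega=\delta_{1/2}$, every critic is constant on $[0,\frac12)$ and on $[\frac12,1]$, hence constant by continuity. The left side of \eqref{eq:main} is $0$, while the right side is $\inf_{k>0}(1/k+k/4)=1$.

If $\omega$ is $0$ on Lebesgue null sets and $\infty$ on all other Borel sets, then $L_\Psi(\G,\omega)=\{0\}$. The left side is $0$, while the right side is $\infty$.
\end{remark}

The correction is to integrate only over sets that critics can detect. Let $\calB$ be the family of Borel sets that have finite $\omega$-measure and contain no point mass.

\begin{proposition}[Formula for every reference measure]\label{prop:general}
For every $N$-function $\Phi$ and every nonnegative Borel measure $\omega$,
\[
\GS(\mu,\nu)=\inf_{k>0}\frac1k\Big(1+\sup_{B\in\calB}\int_B\Phi(k|h|)\dd\omega\Big).
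\]
\end{proposition}
See Appendix~\S\ref{app:general} for the proof.

For $\sigma$-finite $\omega$, this says that \eqref{eq:main} holds once the point masses are removed from $\omega$. Alternatively, one can keep them and allow critics to jump.

\begin{proposition}[Critics with jumps]\label{prop:jumps}
If continuity is dropped from Definition~\ref{def:space}, then \eqref{eq:main} holds for every semifinite $\omega$, with or without point masses.
\end{proposition}
See Appendix~\S\ref{app:jumps} for the proof.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}

The univariate formula for GST follows from two pointwise inequalities. Young's inequality bounds the value of every admissible critic. Its reverse along chord slopes, at a scale given by the intermediate value theorem, shows that the bound is sharp. The argument does not depend on the smoothness of the $N$-function, and it yields the value of GST for every reference measure.

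%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem[Br{\o}ndsted and Rockafellar(1965)]{br1965}
A.~Br{\o}ndsted and R.~T. Rockafellar.
On the subdifferentiability of convex functions.
\emph{Proceedings of the American Mathematical Society}, 16:605--611, 1965.

\bibitem[Chen(1996)]{chen1996}
S.~Chen.
Geometry of Orlicz spaces.
\emph{Dissertationes Mathematicae}, 356:1--204, 1996.

\bibitem[Evans and Matsen(2012)]{evans2012}
S.~N. Evans and F.~A. Matsen.
The phylogenetic Kantorovich--Rubinstein metric for environmental sequence samples.
\emph{Journal of the Royal Statistical Society, Series B}, 74:569--592, 2012.

\bibitem[Hudzik and Maligranda(2000)]{hudzik2000}
H.~Hudzik and L.~Maligranda.
Amemiya norm equals Orlicz norm in general.
\emph{Indagationes Mathematicae}, 11:573--585, 2000.

\bibitem[Krasnosel'skii and Rutickii(1961)]{kr1961}
M.~A. Krasnosel'skii and Ya.~B. Rutickii.
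\emph{Convex Functions and Orlicz Spaces}.
Noordhoff, 1961.

\bibitem[Le et~al.(2022)]{le2022}
T.~Le, T.~Nguyen, D.~Phung, and V.~A. Nguyen.
Sobolev transport: A scalable metric for probability measures with graph metrics.
In \emph{AISTATS}, 2022. arXiv:2202.10723.

\bibitem[Le et~al.(2024)]{le2024}
T.~Le, T.~Nguyen, and K.~Fukumizu.
Generalized Sobolev transport for probability measures on a graph.
In \emph{ICML}, 2024. arXiv:2402.04516.

\bibitem[Le et~al.(2025a)]{le2025a}
T.~Le, T.~Nguyen, H.~Hino, and K.~Fukumizu.
An efficient Orlicz-Sobolev approach for transporting unbalanced measures on a graph.
In \emph{NeurIPS}, 2025. arXiv:2502.00739.

\bibitem[Le et~al.(2025b)]{le2025b}
T.~Le, T.~Nguyen, H.~Hino, and K.~Fukumizu.
Orlicz--Sobolev with Musielak: An efficient regularization approach for graph-based IPM.
arXiv:2510.25591, 2025.

\bibitem[Rao and Ren(1991)]{rao1991}
M.~M. Rao and Z.~D. Ren.
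\emph{Theory of Orlicz Spaces}.
Marcel Dekker, 1991.

\bibitem[Rockafellar(1974)]{rockafellar1974}
R.~T. Rockafellar.
\emph{Conjugate Duality and Optimization}.
SIAM, 1974.

\bibitem[Ruf(2022)]{ruf2022}
T.~Ruf.
Non-separably valued Orlicz spaces, part I.
arXiv:2204.12282, 2022.

\end{thebibliography}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\section{Detailed Proofs}\label{app:proofs}

We abbreviate
\[
S:=\GS(\mu,\nu),\qquad M(k):=\int_\G\Phi(k|h|)\dd\omega,\qquad A:=\inf_{k>0}\frac{1+M(k)}{k}.
\]

\subsection{Proof for Lemma~\ref{lem:chord}}\label{app:chord}

\begin{proof}
The convex function $\Phi$ is continuous on $(0,\infty)$, hence so is $\sigma$. Since $\Phi(qt)\ge q\Phi(t)\ge0$,
\[
\frac{\Phi(t)}{t}\le\sigma(t)\le\frac{\Phi(qt)}{(q-1)t}\qquad(t>0).
\]
So $\sigma\ge0$, $\sigma(t)\to0$ as $t\to0$, and $\sigma(t)\to\infty$ as $t\to\infty$.

Both sides of \eqref{eq:chord} vanish at $t=0$. For $t>0$ and every $a\ge0$,
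\[
\Phi(a)\ge\Phi(t)+\sigma(t)(a-qt).
\]
Indeed, for $a\in[t,qt]$ this holds because $\Phi$ is increasing. Outside $[t,qt]$, the graph of $\Phi$ lies above its extended chord, which gives the stronger bound $\Phi(a)\ge\Phi(t)+\sigma(t)(a-t)$. Thus $a\sigma(t)-\Phi(a)\le qt\sigma(t)-\Phi(t)$, and the supremum over $a$ gives \eqref{eq:chord}.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Suppose that $f$ satisfies \eqref{eq:ftc} with $f'\in L^1(\omega)$. Since $\mu(\G)=\nu(\G)$, and since $y\in[z_0,x]$ means $x\in\Lambda(y)$, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\int_\G f\dd(\mu-\nu)=\int_\G f'h\dd\omega .
\end{equation}

\textbf{(i) $S\le A$.} Let $f$ be admissible and $k>0$. Integrating $k|f'h|\le\Psi(|f'|)+\Phi(k|h|)$ and using \eqref{eq:ball} gives $k\int_\G|f'h|\dd\omega\le1+M(k)$. Now apply \eqref{eq:fubini}.

\medskip
For the converse, we may assume that $S<\infty$. We may also assume that $h$ is not zero $\omega$-a.e., since otherwise $A=0$. Fix $s>S$ and $q>1$. It suffices to show that $A\le qs$.

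\medskip
\textbf{(ii) $A\le qs$ for finite $\omega$.} With $\sigma$ as in Lemma~\ref{lem:chord}, define the bounded functions $g_k:=\sgn(h)\,\sigma(k|h|)$ for $k\ge0$. The integral
\[
\int_\G g_kh\dd\omega=\int_\G|h|\,\sigma(k|h|)\dd\omega
\]
vanishes at $k=0$, is continuous in $k$ by bounded convergence, and tends to $\infty$ by Fatou's lemma. Choose $k>0$ at which it equals $s$.

The primitive $f$ of $g_k$ is continuous, and $\int_\G f\dd(\mu-\nu)=s>S$ by \eqref{eq:fubini}. So $f$ is not admissible, which forces $\int_\G\Psi(|g_k|)\dd\omega>1$. Integrating \eqref{eq:chord} at $t=k|h|$ now gives
\begin{equation}\label{eq:key}
1+M(k)\;<\;\int_\G\big[\Psi(|g_k|)+\Phi(k|h|)\big]\dd\omega\;\le\;qk\int_\G g_kh\dd\omega\;=\;qks .
\end{equation}
Hence $A\le qs$, and the theorem is proved for finite $\omega$.

\medskip
\textbf{(iii) Passage to infinite $\omega$.} Recall that $\calB$ consists of the Borel sets of finite measure containing no point mass. Put
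\[
M_B(k):=\int_B\Phi(k|h|)\dd\omega,\qquad M_0(k):=\sup_{B\in\calB}M_B(k).
\]
Under the hypotheses on $\omega$ we have $M_0=M$, by approximating the integrand from below with simple functions. Only the sets $B\in\calB$ with $\int_B|h|\dd\omega>0$ contribute to $M_0$, and we consider only these.

Apply the argument of (ii) to $g_k\mathbf 1_B$, and let $k_B$ be the least $k$ with $\int_Bg_kh\dd\omega=s$. Then \eqref{eq:key} becomes $1+M_B(k_B)<qsk_B$. In particular, $\kappa:=\inf_Bk_B\ge1/(qs)>0$. Since $g_kh\ge0$, enlarging $B$ cannot increase $k_B$. So for any two such sets $B$ and $C$,
\[
1+M_B(\kappa)\le1+M_{B\cup C}(k_{B\cup C})<qs\,k_{B\cup C}\le qs\,k_C .
\]
Taking the supremum over $B$ and the infimum over $C$ gives
\begin{equation}\label{eq:kappa}
1+M_0(\kappa)\le qs\kappa .
\end{equation}
As $M_0=M$, we conclude that $A\le qs$.
\end{proof}

\subsection{Proof for Corollary~\ref{cor:discrete}}\label{app:discrete}

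\begin{proof}
A path from $z_0$ to a node contains an interior point of an edge $e$ exactly when it contains all of $e$. So $h=\mu(\gamma_e)-\nu(\gamma_e)$ on the interior of $e$. That interior has measure $w_e$, and $\omega(V)=0$. Substitute into \eqref{eq:main}.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:general}}\label{app:general}

\begin{proof}
Let $A_0:=\inf_{k>0}(1+M_0(k))/k$. The inequality $A_0\le S$ is trivial if $S=\infty$ or $M_0\equiv0$. Otherwise it follows from \eqref{eq:kappa}. Indeed, the derivation of \eqref{eq:kappa} is valid for every $\omega$, because $g_k\mathbf 1_B$ is integrable and vanishes at all point masses.

Conversely, let $f$ be admissible. We claim that $\int_{\{y\}}f'\dd\omega=0$ for every $y\in\G$. For $y=z_0$, take $x=z_0$ in \eqref{eq:ftc}. For $y\ne z_0$, this integral is the limit of $f(y)-f(x)$ as $x\to y$ along $[z_0,y]$, and $f$ is continuous. Thus $f'$ vanishes at all point masses. Since $f'$ is integrable, the sets $B_n:=\{|f'|>1/n\}$ belong to $\calB$. Young's inequality on $B_n$ gives
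\[
k\int_{B_n}|f'h|\dd\omega\le1+M_0(k)\qquad(k>0).
\]
Letting $n\to\infty$ and using \eqref{eq:fubini}, we obtain $S\le A_0$.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:jumps}}\label{app:jumps}

\begin{proof}
Repeat \S\ref{app:main} with $\calB$ replaced by the family of all Borel sets of finite measure. Then $M_0=M$ by semifiniteness. Primitives of integrable functions are bounded and Borel, so \eqref{eq:fubini} still holds. The absence of point masses was otherwise used only to make the primitives of $g_k$ and $g_k\mathbf 1_B$ continuous and zero at $z_0$. Continuity is no longer required, and they vanish at $z_0$ because $h(z_0)=0$ gives $g_k(z_0)=0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Further Results and Discussions}\label{app:discussion}

\paragraph{Chords versus tangents.} The classical argument looks for $k$ with $\int_\G\Psi(\Phi'(k|h|))\dd\omega=1$. Take $\Phi(t)=\max\{t^2,3t^2-2\}$, $\omega(\G)=\frac12$, and $|h|=1$ almost everywhere. The integral equals $k^2/2$ for $k<1$ and $(3k^2+2)/2$ for $k>1$. It jumps from $\frac12$ to $\frac52$, so neither one-sided derivative gives a solution. This is the case that needs a second stage in the classical proof. Step (ii) of \S\ref{app:main} covers it with no change.

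\paragraph{Explicit critics.} Let $\omega$ be finite with no point masses, and suppose that $A>0$. Choose $k$ with $\int_\G g_kh\dd\omega=A/q$. By \eqref{eq:chord} and the definition of $A$,
\[
\int_\G\Psi(|g_k|)\dd\omega\le kA-M(k)\le1 .
\]
So the primitive of $g_k$ is admissible and attains the fraction $1/q$ of GST. It is built from values of $\Phi$ alone.

\paragraph{Graphs with tied shortest paths.} If some points have several shortest paths to $z_0$, as happens on a cycle, select one for each point so that $\{(x,y):y\in[z_0,x]\}$ is Borel. For finite $\omega$, Proposition~\ref{prop:jumps} remains true with the same proof. The only other use of the geometry there was the integrability of $f'$ for admissible $f$, and this now follows from $|f'|\le\Phi(1)+\Psi(|f'|)$.

\end{document}
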